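\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cac}{\mathcal C}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\vs}{\varsigma}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[H\"older integrands for the Hermitian fBm]{H\"older integrands for the Hermitian fractional Brownian motion and its non-commutative limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

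\keywords{Hermitian fractional Brownian motion; non-commutative fractional Brownian motion; strong convergence; irregular integrands}
\subjclass[2020]{60B20, 60G22, 60H05, 46L54}

\begin{abstract}
We study Stratonovich-type integrals $\int f(X)\,dX\,g(X)$, where $X$ is the $d\times d$ Hermitian fractional Brownian motion of Hurst index $H>\frac14$ and $f,g$ are locally H\"older, with local norms of polynomial growth. Set $\al_H=\max(0,\frac1{2H}-1)$. When the H\"older exponent exceeds $\al_H$, we show that these integrals converge strongly, as $d\to\infty$, to integrals against the non-commutative fractional Brownian motion. The limiting integral exists under half of this regularity, namely for every exponent above $\al_H/2$.

For $\frac14<H<\frac12$ both thresholds are optimal. In particular, some functions can be integrated against the non-commutative process, although the approximations of their integral are unbounded in $L^2$ in every finite dimension $d\ge2$. For $H>\frac12$, convergence of moments holds for all bounded Borel integrands.
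\end{abstract}

\maketitle

\section{Introduction}

This paper is about the regularity that a function needs in order to be integrated against the \emph{Hermitian fractional Brownian motion} (HfBm), and about the way this requirement changes in large dimension. Let $\HH_d$ be the space of $d\times d$ Hermitian matrices, and let $(e_a)_{a\le d^2}$ be a real basis of $\HH_d$ with $\Tr(e_ae_{a'})=d^{-1}\mathbf 1_{a=a'}$. The HfBm of Hurst index $H\in(0,1)$ is
\[
X^{(d)}_t:=\sum_a b^a_t\,e_a ,
\]
where the $b^a$ are independent fractional Brownian motions with covariance $c_H(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. All the $X^{(d)}$ are defined on one probability space, with an arbitrary joint law. Their large-$d$ counterpart is the \emph{non-commutative fractional Brownian motion} (NC-fBm) $X^{(\infty)}$ of \cite{NT}. This is a semicircular family with covariance $c_H$, in a $C^*$-algebra with a faithful tracial state $\vp_\infty$.

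Deya \cite[Propositions 3.7 and 3.9]{De} proved that, for $H\ge\frac12$ and polynomials $P,Q$, the moments of $\int_0^1P(X^{(d)})\,dX^{(d)}Q(X^{(d)})$ converge to those of the integral against $X^{(\infty)}$ built by Deya and Schott \cite{DS1}. He conjectured the same for $H\in(\frac13,\frac12)$. For $H\le\frac14$, the piecewise linear approximations of $\int X^{(\infty)}dX^{(\infty)}$ already diverge \cite[Proposition 2.11]{DS1}.

We work with $H>\frac14$, in the Stratonovich sense when $H=\frac12$. In place of $P(x)Q(y)$ we allow a function $F(x,y)$ that is locally H\"older of exponent $\beta$, with local norms of polynomial growth. Set
\[
\al_H:=\max\Big(0,\frac1{2H}-1\Big)\in[0,1).
\]
The results fall into three groups.

\medskip\noindent
$(i)$ For every $\al\in(\al_H,1)$, we bound the operator norm of the integral by $C(|F|_{\al/2}+d^{-\al/2}|F|_\al)$, where $|\cdot|_\al$ is a weighted H\"older norm and $C$ does not depend on $d$ (Theorem \ref{thm:est}).

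\medskip\noindent
$(ii)$ For $\beta>\al_H$, the integrals converge strongly as $d\to\infty$, that is, both traces and operator norms converge. The polynomial case, which contains the conjecture above, is a preliminary step. The integral against $X^{(\infty)}$ exists as soon as $\beta>\al_H/2$. In this larger range it is the strong limit of the matrix integrals of $F$ mollified at scale $1/d$ (Theorem \ref{thm:conv}). If $H>\frac12$, moments converge for every bounded Borel $F$ (Proposition \ref{prop:borel}).

\medskip\noindent
$(iii)$ For $H\in(\frac14,\frac12)$, the exponents $\al_H$ and $\al_H/2$ are optimal, with counterexamples at both endpoints. Between them, we find the critical exponent of the mollification scale (Theorem \ref{thm:sharp}).

\medskip
The two exponents come from one quantity. For $f(x)=e^{\imath\xi x}$, the mean square of the divided differences of $f$ over pairs of eigenvalues of a GUE matrix is of order $\xi+\xi^2/d$. The second term comes from the diagonal pairs, and it disappears in the limit.

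The closest result in fixed dimension is due to Matsuda and Perkowski \cite[Section 3]{MP}. By stochastic sewing, they integrate H\"older one-forms of exponent above $\frac1{2H}-1$ along a fractional Brownian motion with $H\in(\frac14,\frac12)$, and bounded Borel one-forms when $H>\frac12$. Thus the sufficiency of the exponent $\al_H$ in a fixed dimension is their discovery, but their constants depend on the dimension. On the non-commutative side, \cite{DS1} treats polynomial integrands, and \cite{DS2} develops Skorohod integration for $H>\frac14$. In the Brownian case, Wei and Yin \cite{WY} prove strong convergence for matrix stochastic differential equations with locally operator Lipschitz coefficients. The sources of the tools we borrow are indicated where they are used.

Section \ref{sec:est} proves the estimate, Section \ref{sec:conv} passes to the limit, and Section \ref{sec:sharp} deals with optimality. We write $\|\cdot\|$ for the operator norm, $\tr:=d^{-1}\Tr$ and $\vp_d:=\E\tr$. The letters $G,G'$ denote GUE matrices $\sum_ag_ae_a$, with independent standard Gaussian coordinates $g_a$.

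\section{Integration with respect to HfBm: a dimension-free estimate}\label{sec:est}

\subsection{Setting and statement}

Let $F:\R^2\to\C$, and let $x\in\HH_d$ have spectral projections $\Pi_\la$. We set
\[
F(x)\sharp y:=\sum_{\la,\la'}F(\la,\la')\,\Pi_\la\, y\,\Pi_{\la'} .
\]
For $F=f\otimes g$ this is $f(x)\,y\,g(x)$. For $\ep\in(0,1]$ and $0\le s\le t\le1$, define
\begin{equation}\label{defI}
X^{(d,\ep)}_t:=\frac1\ep\int_t^{t+\ep}X^{(d)}_u\,du,\qquad
I^{(d,\ep)}_{st}(F):=\int_s^tF(X^{(d,\ep)}_u)\sharp\dot X^{(d,\ep)}_u\,du .
\end{equation}
We measure integrands and integrals with the norms
\[
|F|_\al:=\sup_{R\ge1}e^{-R^{3/2}}\|F\|_{C^\al([-R,R]^2)},\qquad
\|Z\|_{p,d}:=\E\big[\|Z\|^q\big]^{1/q},\quad q:=p(1+\log d),
\]
for $\al\in(0,1)$ and $p\ge2$.

\begin{theorem}\label{thm:est}
Let $H\in(\frac14,1)$, $\al\in(\al_H,1)$ and $p\ge2$. There are constants $\gamma=\gamma(H)>0$ and $C=C(H,\al,p)$ such that, for all $1\le d<\infty$, $\ep\in(0,1]$, $0\le s\le t\le1$ and all $F$ with $|F|_\al<\infty$,
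\begin{equation}\label{main}
\big\|I^{(d,\ep)}_{st}(F)\big\|_{p,d}\le C\,(t-s)^\gamma\big(|F|_{\al/2}+d^{-\al/2}|F|_\al\big).
\end{equation}
\end{theorem}

In this section we drop the superscript $d$ and write $\|\cdot\|_q$ for $\|\cdot\|_{p,d}$. Constants never depend on $d$, on $\ep$, or on the frequency $\xi\ge2$ that we now fix. Put
\[
\ka:=\xi+\xi^2/d,\qquad \Lambda:=\log\xi,\qquad \mu:=\min(1,\xi^2/d).
\]
We have $q\le pd$, and taking the maximum of $d$ random variables costs at most a factor $e$ in $\|\cdot\|_q$. Treating the cases $d\le\xi^4$ and $d>\xi^4$ separately gives
\begin{equation}\label{qlog}
q\sqrt\mu\le C\Lambda,\qquad q\xi^2/d\le C\Lambda\ka .
\end{equation}

For a real-linear map $U:\HH_d\to\C^{d\times d}$, we use the two norms
\begin{align*}
v(U)^2&:=\max\Big(\Big\|\sum_aU[e_a]U[e_a]^*\Big\|,\ \Big\|\sum_aU[e_a]^*U[e_a]\Big\|\Big),\\
w(U)^2&:=d\sup_{|y|=|z|=1}\sum_a|\langle y,U[e_a]z\rangle|^2 .
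\end{align*}
They can be computed from the identity $\sum_ae_a(i,j)\overline{e_a(i',j')}=d^{-1}\mathbf 1_{i=i'}\mathbf 1_{j=j'}$, valid in any orthonormal basis of $\C^d$. For instance, an entrywise product $U[y]=\phi\circ y$ satisfies
\begin{equation}\label{schur}
v(U)^2=\max_i\max\Big(\frac1d\sum_j|\phi_{ij}|^2,\ \frac1d\sum_j|\phi_{ji}|^2\Big),\qquad w(U)\le\max_{i,j}|\phi_{ij}| .
\end{equation}

\subsection{A martingale inequality}

The usual bounds for matrix martingales \cite{Tr} lose a factor $\sqrt{\log d}$. We can afford powers of $\Lambda$ but not of $\log d$, so we need the following variant. Its proof combines the barrier method of \cite{BSS}, with a higher power of the resolvent as in \cite{ALO}, and Burkholder's good-$\la$ argument \cite{Bu}. Let $W=\sum_aW^ae_a$ be a Hermitian Brownian motion.

\begin{lemma}\label{lem:mart}
For every progressively measurable process $(U_r)_{s\le r\le T}$ such that the right-hand side below is finite,
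\[
\Big\|\int_s^TU_r[dW_r]\Big\|_q\le C\Lambda^{3/2}\Big\|\Big(\int_s^T\big(v(U_r)^2+\xi^{-2}w(U_r)^2\big)dr\Big)^{1/2}\Big\|_q .
\]
\end{lemma}

\begin{proof}
Set $M_t=\int_s^tU_r[dW_r]$ and $V_t=\int_s^t(v(U_r)^2+\xi^{-2}w(U_r)^2)dr$. Let
\[
A_a=\begin{pmatrix}0&U[e_a]\\U[e_a]^*&0\end{pmatrix},\qquad N_t=\sum_a\int_s^tA_a\,dW^a .
\]
The largest eigenvalue of $N_t$ is $\|M_t\|$. For unit vectors $y,z\in\C^{2d}$,
\begin{equation}\label{Aa}
\sum_a|A_ay|^2\le\dot V,\qquad\sum_a|\langle y,A_az\rangle|^2\le\min\big(v(U)^2,w(U)^2/d\big)\le\mu\dot V .
\end{equation}
Take $K=\lceil2\log_2\xi\rceil+2$ and $\Theta=\sqrt K(1+2q\sqrt\mu)$, and define
\[
R_t=(2\sqrt K+\Theta V_t-N_t)^{-1},\qquad\Phi_t=\mu K^{K/2}\Tr R_t^K,\qquad\Sigma_t=\mu K^{1+K/2}\Tr R_t^{K+1}.
\]
Then $\Phi_s=2d\mu2^{-K}\le\frac12$. We stop when $\Phi$ reaches $1$. Up to that time, $R$ is positive definite and $\|R\|\le K^{-1/2}\mu^{-1/K}$. Hence $\Sigma\le K\|R\|\le\sqrt{K/\mu}$.

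Work in an eigenbasis of $R$, with eigenvalues $\rho_i$, and put $c_{ij}=\sum_a|A_a(i,j)|^2=c_{ji}$. By H\"older's inequality and \eqref{Aa},
\[
\sum_jc_{ij}\rho_j\le\dot V^{1-1/K}(\mu\dot V\Tr R^K)^{1/K}\le K^{-1/2}\dot V .
\]
For $1\le n\le K+1$ we have $\rho_i^n\rho_j^{K+2-n}+\rho_i^{K+2-n}\rho_j^n\le\rho_i^{K+1}\rho_j+\rho_i\rho_j^{K+1}$. So the second-order term in It\^o's formula for $\Phi$ satisfies
\[
\frac12\mu K^{1+K/2}\sum_{n=1}^{K+1}\sum_{i,j}c_{ij}\rho_i^n\rho_j^{K+2-n}\le\sqrt K\,\Sigma\dot V .
\]
The motion of the barrier contributes $-\Theta\Sigma\dot V$. The drift of $\Phi$ is therefore at most $-2q\sqrt{K\mu}\,\Sigma\dot V$.

The martingale part of $d\Phi$ is $\mu K^{1+K/2}\sum_a\Tr(R^{K+1}A_a)dW^a$. By \eqref{Aa} and Minkowski's inequality, its bracket has density at most $\mu\Sigma^2\dot V\le\sqrt{K\mu}\,\Sigma\dot V$. Thus the stopped process $e^{4q\Phi}$ is a supermartingale, and $\Phi$ reaches $1$ with probability at most $e^{-2q}$. With $M^*=\sup_t\|M_t\|$, this gives
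\[
\PP(M^*>3\Theta,\ V_T\le1)\le e^{-2q}.
\]

Rescale this inequality and apply it conditionally, after the first time $\|M\|$ exceeds $\la$. We obtain
\[
\PP\big(M^*>2\la,\ 3\Theta V_T^{1/2}\le\la\big)\le e^{-2q}\,\PP(M^*>\la).
\]
After localisation, integration against $q\la^{q-1}d\la$ gives $\|M^*\|_q\le12\Theta\|V_T^{1/2}\|_q$. Finally $\Theta\le C\Lambda^{3/2}$ by \eqref{qlog}.
\end{proof}

\subsection{Spectral one-forms}

We begin with two facts about the GUE.

\begin{lemma}\label{lem:net}
Let $B$ be a real-linear map from $\HH_d$ to a space of matrices with $d$ rows. Assume that $\E|B[G]^*y|^2\le m^2$ and $|B[z]^*y|\le m\|z\|_{\HS}$ for all unit vectors $y$ and all $z\in\HH_d$. Then $\|B[G]\|_q\le Cm$. In particular $\|\phi\circ G\|_q\le C\max|\phi_{ij}|$ and $\|G\|_q\le C$.
\end{lemma}

\begin{proof}
Gaussian concentration gives $\PP(|B[G]^*y|>m(1+u))\le e^{-du^2/2}$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^{2d}$ points, and use $q\le pd$.
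\end{proof}

Let $\psi(u):=\min(\xi,1/|u|)$. For $x\in\HH_d$ with eigenvalues $\la_i$, write
\[
\psi_{ij}:=\psi(\la_i-\la_j),\qquad S_i(x):=\frac1d\sum_j\psi_{ij}^2,\qquad S(x):=\max_iS_i(x).
\]

\begin{lemma}\label{lem:weg}
For every $\vs>0$ and every integer $m\ge1$,
\[
\E\Big[\frac1d\sum_iS_i(\vs G)^m\Big]^{1/m}\le C\Big(\frac\xi\vs+\frac{m\xi^2}d\Big),
\]
with an absolute constant $C$. Consequently $\|S(\vs G)\|_q\le C(\xi/\vs+\Lambda\ka)$.
\end{lemma}

\begin{proof}
The eigenvalues of $G$ have intensity at most $Cd$ \cite[Theorem 1]{APSSS}. They form a determinantal process with a positive kernel \cite{AGZ}. By Hadamard's inequality, their correlation functions are bounded by products of intensities.

Let $N_n$ be the number of eigenvalues of $\vs G$ in $[n/\xi,(n+1)/\xi)$, and let $\nu_n=\E N_n\le Cd/(\vs\xi)$. The factorial moments of $N_n$ are at most those of a Poisson variable of mean $\nu_n$, so $\E N_n^{m+1}\le\nu_n(\nu_n+m)^m$. If $\la_i$ lies in the $n$-th interval, then $S_i\le C\xi^2d^{-1}\sum_lN_{n+l}/(1+l^2)$. The inequalities of H\"older and Young give
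\[
\sum_iS_i^m\le(C\xi^2/d)^m\sum_nN_n^{m+1}.
\]
Since $\sum_n\nu_n=d$, the first claim follows. For the second, take $m=\lceil q\rceil$ and use \eqref{qlog}.
\end{proof}

Until the end of Section \ref{sec:CO}, we assume that
\begin{equation}\label{hypF}
F\in C_c^\infty(\R^2),\qquad|F|\le1,\qquad|\nabla F|\le\xi .
\end{equation}
Consider the one-form $\omega$ and its exterior derivative $\Omega$:
\[
\omega(x)[y]:=F(x)\sharp y,\qquad\Omega(x)[y,z]:=\nabla_y\omega(x)[z]-\nabla_z\omega(x)[y].
\]
Fourier inversion writes $\omega(x)[y]$ as an integral of terms $e^{\imath ux}ye^{\imath u'x}$. Hence $\omega$ is smooth with bounded derivatives. Differentiating the exponentials gives, in an eigenbasis of $x$,
\begin{equation}\label{Omega}
\Omega(x)[y,z]_{il}=\sum_j(\phi'_{ijl}-\phi''_{ijl})(y_{ij}z_{jl}-z_{ij}y_{jl}),
\end{equation}
where
\[
\phi'_{ijl}=\frac{F(\la_i,\la_l)-F(\la_j,\la_l)}{\la_i-\la_j},\qquad
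\phi''_{ijl}=\frac{F(\la_i,\la_j)-F(\la_i,\la_l)}{\la_j-\la_l}.
\]
These quotients are read as derivatives when the denominator vanishes. Note that $|\phi'_{ijl}|\le2\psi_{ij}$ and $|\phi''_{ijl}|\le2\psi_{jl}$, and that both are at most $\xi$.

\begin{lemma}\label{lem:static}
For every fixed $x\in\HH_d$, the following bounds hold.
\begin{enumerate}
\item[$(a)$] $v(\omega(x))\le1$, $w(\omega(x))\le1$, $\|\omega(x)[x]\|\le\|x\|$ and $\|\omega(x)[G]\|_q\le C$.
\item[$(b)$] Both $v$ and $w$ of $\Omega(x)[\cdot,x]$ are at most $4\xi\|x\|$.
\item[$(c)$] $\|w(\Omega(x)[\cdot,G])\|_q\le C\xi$ and $\|v(\Omega(x)[\cdot,G])\|_q\le C\Lambda^{3/2}\sqrt{1+S(x)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By unitary invariance we may take $x$ diagonal. Part $(a)$ follows from \eqref{schur} and Lemma \ref{lem:net}. By \eqref{Omega}, $\Omega(x)[\cdot,x]$ is an entrywise product with coefficients bounded by $4\xi\|x\|$, which gives $(b)$.

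For $(c)$, note that $v$ and $w$ are unchanged when $U[y]$ is replaced by $U[y]^*$. By \eqref{Omega}, it is then enough to treat
\[
U[y]_{il}=\sum_j\phi_{ijl}G_{ij}y_{jl},
\]
where either $|\phi_{ijl}|\le2\psi_{ij}$ for all indices, or $|\phi_{ijl}|\le2\psi_{jl}$ for all indices. Let $B_l=(\phi_{ijl}G_{ij})_{i,j}$. A direct computation gives
\[
w(U)\le\max_l\|B_l\|,\qquad
v(U)^2=\max\Big(\Big\|\frac1d\sum_lB_lB_l^*\Big\|,\ \max_l\frac1d\|B_l\|_{\HS}^2\Big).
\]
Lemma \ref{lem:net} gives $\|B_l\|_q\le C\xi$, hence the bound on $w$.

Suppose that $|\phi_{ijl}|\le2\psi_{ij}$. We have $v(U)\le\max_l\|B_l\|$. Lemma \ref{lem:mart} with a constant integrand, together with \eqref{schur}, gives $\|B_l\|_q\le C\Lambda^{3/2}\sqrt{1+S(x)}$.

Suppose that $|\phi_{ijl}|\le2\psi_{jl}$. Then $d^{-1}\|B_l\|_{\HS}^2\le4S(x)\|G\|^2$. Moreover, the row of matrices $B=d^{-1/2}(B_1,\dots,B_d)$ satisfies
\[
|B^*y|^2=\frac1d\sum_{j,l}\Big|\sum_i\bar y_i\phi_{ijl}G_{ij}\Big|^2 .
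\]
For a unit vector $y$, this is at most $4S(x)\|G\|_{\HS}^2$, and its mean is at most $4S(x)$. Lemma \ref{lem:net} yields $\|B\|_q\le C\sqrt{S(x)}$. Since $BB^*=d^{-1}\sum_lB_lB_l^*$, the proof is complete.
\end{proof}

\subsection{A Clark--Ocone decomposition}\label{sec:CO}

\begin{proposition}\label{prop:freq}
Let $H>\frac14$. There is $\gamma=\gamma(H)>0$ such that, under \eqref{hypF},
\[
\|I^{(d,\ep)}_{st}(F)\|_q\le C\Lambda^4\ka^{\al_H/2}(t-s)^\gamma .
\]
\end{proposition}

\begin{proof}
Put $Y_t=X^{(d,\ep)}_{t-\ep}$. We must estimate $I=\int_s^T\omega(Y_t)[\dot Y_t]\,dt$ for $\ep\le s\le T\le2$ and $T-s\le1$.

\smallskip\noindent
\emph{Step 1: Gaussian computations.} We may assume that $X$ has the Mandelbrot--Van Ness representation
\[
X_t=c\int_\R\big((t-r)_+^{H-1/2}-(-r)_+^{H-1/2}\big)dW_r,
\]
where $u_+^a:=u^a\mathbf 1_{u>0}$. Let $\E_r$ denote conditional expectation given the increments of $W$ before time $r$. Define
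\[
k(\tau)=\frac c\ep\int_{\tau-\ep}^\tau u_+^{H-1/2}du,\qquad\si(\tau)^2=\int_0^\tau k^2 .
\]
For $\tau>0$ and $0<\tau_1<\tau_2$,
\begin{equation}\label{kern}
\begin{gathered}
k(\tau)\le C\tau^{H-1/2},\qquad\frac{k(\tau)}{\si(\tau)}\le C\tau^{-1/2},\qquad\si'(\tau)\le C\tau^{H-1},\qquad\frac{\si'(\tau)}{\si(\tau)}\le\frac C\tau,\\
\int_\tau^\infty(k')^2\le C\tau^{2H-2},\qquad\int_{\tau_1}^{\tau_2}|k'|\le C\big(\tau_1^{H-1/2}+\tau_2^{H-1/2}\big).
\end{gathered}
\end{equation}
Indeed, by scaling we may take $\ep=1$. Then $k(\tau)$ is comparable to $\tau^{H+1/2}$ on $(0,1]$ and to $\tau^{H-1/2}$ on $[1,\infty)$, and $\si'=k^2/(2\si)$. Also $k'$ is square integrable, is $O(\tau^{H-3/2})$ at infinity, and changes sign at most once.

The matrix $Y_t$ has the law of $\vs_tG$, where
\[
\vs_t^2=\frac1\ep\int_{t-\ep}^tu^{2H}du-\frac{\ep^{2H}}{(2H+1)(2H+2)} .
\]
For $t\ge\ep$ the first term is at least $t^{2H}/(2H+1)$, and its derivative lies in $[0,2t^{2H-1}]$. Hence $t^H/2\le\vs_t\le t^H$ and $0\le\vs_t'\le2t^{H-1}$.

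From now on $s\le r<t\le T$ and $\tau=t-r$. The functions $k,\si$ and their derivatives are evaluated at $\tau$ unless another argument is shown. The matrix $G_{rt}=\si^{-1}\int_r^tk(t-u)dW_u$ is a GUE matrix independent of the past before $r$, and $Y_t=\E_rY_t+\si G_{rt}$. Since $\dot Y_t=\int k'(t-u)dW_u$, the conditional expectation of $\dot Y_t$ given that past and $G_{rt}$ is
\[
Z_{rt}=\E_r\dot Y_t+\si'G_{rt}.
\]
By \eqref{kern}, its coordinates have variance at most $C\tau^{2H-2}$. Also $\E[Z_{rt}|Y_t]=\E[\dot Y_t|Y_t]=(\vs_t'/\vs_t)Y_t$. Therefore
\begin{equation}\label{regress}
Z_{rt}=\frac{\vs_t'}{\vs_t}Y_t+\varrho\,G',\qquad0\le\varrho\le C\tau^{H-1},
\end{equation}
with $G'$ independent of $Y_t$.

Set $\Psi_{rt}=\omega(Y_t)[Z_{rt}]$ and $J_{rt}=\Omega(Y_t)[\cdot,Z_{rt}]$. Apply Lemma \ref{lem:static} conditionally on $Y_t$, using \eqref{regress}, and then Lemma \ref{lem:weg}. We obtain
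\begin{equation}\label{PsiJ}
\begin{gathered}
\|\Psi_{rt}\|_q\le C\tau^{H-1},\qquad\|w(J_{rt})\|_q\le C\xi\tau^{H-1},\\
\|v(J_{rt})\|_q\le C\xi t^{H-1}+C\Lambda^2\ka^{1/2}t^{-H/2}\tau^{H-1}.
\end{gathered}
\end{equation}

\smallskip\noindent
\emph{Step 2: the decomposition.} The variable $I$ is Malliavin differentiable, and its derivative at time $r\in(s,T)$ with respect to $W^a$ is
\[
D^a_rI=\int_r^T\big\{k\,\nabla_{e_a}\omega(Y_t)[\dot Y_t]+k'\,\omega(Y_t)[e_a]\big\}dt .
\]
The Clark--Ocone formula \cite[Section 1.3]{Nu} gives
\begin{equation}\label{CO}
I=\int_s^T\E_s\Psi_{st}\,dt+\int_s^TU_r[dW_r],\qquad U_r[e_a]=\E_rD^a_rI .
\end{equation}
Fix $u\in[r,T]$. On $[r,u]$, integrate the term containing $k'$ by parts, using $k(0)=0$. This produces $\Omega$. All expressions are linear in $\dot Y_t$, so under $\E_r$ we may replace $\dot Y_t$ by $Z_{rt}$. On $[u,T]$, use Gaussian integration by parts in the coordinates $g_a$ of $G_{rt}$:
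\[
\Gamma_{rt}[e_a]:=\E_r[g_a\Psi_{rt}]=\si\,\E_r\nabla_{e_a}\omega(Y_t)[Z_{rt}]+\si'\,\E_r\omega(Y_t)[e_a].
\]
The result is
\begin{equation}\label{U}
\begin{aligned}
U_r={}&k(u-r)\,\E_r\omega(Y_u)+\int_r^uk\,\E_rJ_{rt}\,dt\\
&+\int_u^T\Big\{\Big(k'-\frac{k\si'}\si\Big)\E_r\omega(Y_t)+\frac k\si\,\Gamma_{rt}\Big\}dt .
\end{aligned}
\end{equation}
Bessel's inequality gives $\sum_a|\Gamma_{rt}[e_a]y|^2\le\E_r|\Psi_{rt}y|^2$ for every vector $y$, and likewise for the adjoints. Hence
\begin{equation}\label{Gamma}
\|v(\Gamma_{rt})\|_q\le\|\Psi_{rt}\|_q\le C\tau^{H-1}.
\end{equation}

\smallskip\noindent
\emph{Step 3: choice of $u$.} First take $u=T$. Since $H>\frac14$, the function $\tau^{2H-3/2}$ is integrable at $0$, and so
\[
\|w(U_r)\|_q\le C(T-r)^{H-1/2}+C\xi .
\]
Next take $u=\min(T,r+\tau_0)$ with $\tau_0\in(0,1)$. By \eqref{kern} and \eqref{Gamma},
\[
\|v(U_r)\|_q\le C\Big((T-r)^{H-1/2}+\tau_0^{H-1/2}+\int_{\tau_0}^1\tau^{H-3/2}d\tau+\int_r^u\tau^{H-1/2}\|v(J_{rt})\|_q\,dt\Big).
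\]

If $H<\frac12$, choose $\tau_0=\ka^{-1/(2H)}$ and put $\nu=H$. For $\tau\le\tau_0$,
\[
\xi t^{H-1}\le\ka\tau^{2H-1}r^{-H}\le\ka^{1/2}\tau^{H-1}r^{-H}.
\]
So $\|v(J_{rt})\|_q\le C\Lambda^2\ka^{1/2}r^{-\nu}\tau^{H-1}$. Moreover $\tau_0^{H-1/2}=\ka^{1/2}\tau_0^{2H-1/2}=\ka^{\al_H/2}$.

If $H\ge\frac12$, choose $\tau_0=\xi^{-2}$ and put $\nu=H/2$. Then $\|v(J_{rt})\|_q\le C\Lambda^2\xi r^{-\nu}\tau^{H-1}$. Moreover $\xi\tau_0^{2H-1/2}\le1$ and $\int_{\tau_0}^1\tau^{H-3/2}d\tau\le2\Lambda$.

In both cases $\nu<\frac12$ and
\[
\|v(U_r)\|_q\le C(T-r)^{H-1/2}+C\Lambda^2\ka^{\al_H/2}r^{-\nu}.
\]
The first term in \eqref{CO} has norm at most $C(T-s)^H$. Lemma \ref{lem:mart} and Minkowski's inequality bound the second one. This proves the claim with $\gamma=\min(H,\frac12-\nu)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

Fix a smooth compactly supported probability density $\chi$ on $\R$, and let $F^{[h]}$ be the convolution of $F$ with $h^{-2}\chi(\cdot/h)\otimes\chi(\cdot/h)$.

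Assume first that $F$ has compact support. Write $F=\sum_{j\ge1}F_j$, where $F_1=F^{[1/2]}$ and $F_j=F^{[2^{-j}]}-F^{[2^{-j+1}]}$ for $j\ge2$. The series converges uniformly, and
\[
\|F_j\|_\infty+2^{-j}\|\nabla F_j\|_\infty\le C\min\big(2^{-j\al/2}\|F\|_{C^{\al/2}},\ 2^{-j\al}\|F\|_{C^\al}\big).
\]
Apply Proposition \ref{prop:freq} with $\xi=2^j$. Since $\ka\ge\xi$,
\[
\Lambda^4\ka^{\al_H/2}\le j^42^{-j(\al-\al_H)/2}\big(2^{j\al/2}+d^{-\al/2}2^{j\al}\big).
\]
Summing over $j$ proves \eqref{main} with the unweighted H\"older norms on its right-hand side.

In general, take a smooth dyadic partition of unity $(\zeta_n)_{n\ge0}$, with $\zeta_n$ supported in $[-2^{n+1},2^{n+1}]^2$ and, for $n\ge1$, vanishing on $[-2^{n-1},2^{n-1}]^2$. The variable $X^*=\sup_{t\le2}\|X_t\|$ has mean bounded uniformly in $d$, by Lemma \ref{lem:net} and Kolmogorov's criterion. Gaussian concentration gives $\PP(X^*>R)\le e^{-cdR^2}$ for all $R$ larger than a constant.

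For $n\ge1$, the integral of $F\zeta_n$ vanishes on $\{X^*\le2^{n-1}\}$. By the Cauchy--Schwarz inequality and $q\le pd$,
\[
\|I^{(d,\ep)}_{st}(F\zeta_n)\|_{p,d}\le Ce^{-c4^n/p}\|I^{(d,\ep)}_{st}(F\zeta_n)\|_{2p,d}.
\]
For $\beta\in\{\al/2,\al\}$ we have $\|F\zeta_n\|_{C^\beta}\le C\exp(C2^{3n/2})|F|_\beta$. The resulting series in $n$ converges, which proves \eqref{main}.\qed

\section{Passage to the non-commutative fractional Brownian motion}\label{sec:conv}

Throughout this section $H>\frac14$, and $\|\cdot\|_{p,\infty}$ denotes the $C^*$-norm. For $d=\infty$, formula \eqref{defI} is a Riemann integral when $F$ is a polynomial or a product $f\otimes g$ of continuous functions.

\begin{definition}
A family of random matrices $(Z^{(d)}_i)_i$ \emph{converges strongly} to $(Z^{(\infty)}_i)_i$ if, for every non-commutative polynomial $Q$ in finitely many of the variables and their adjoints,
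\[
\tr Q(Z^{(d)})\to\vp_\infty(Q(Z^{(\infty)}))\qquad\text{and}\qquad\|Q(Z^{(d)})\|\to\|Q(Z^{(\infty)})\|
\]
almost surely and in $L^p(\PP)$ for every $p<\infty$.
\end{definition}

This implies the convergence of moments considered in \cite{De}. Call a sequence $(Z^{(d)})_{d\le\infty}$ \emph{approximable} if, for all $p\ge2$ and $\eta>0$, there is a non-commutative polynomial $R$ in finitely many values of the process such that
\[
\limsup_{d\to\infty}\|Z^{(d)}-R(X^{(d)})\|_{p,d}\le\eta,\qquad\|Z^{(\infty)}-R(X^{(\infty)})\|\le\eta .
\]

\begin{lemma}\label{lem:approx}
Every family of approximable sequences converges strongly.
\end{lemma}

\begin{proof}
By H\"older's inequality, approximable sequences form a $*$-algebra. So it suffices to prove the convergence of the trace and the norm of a single one.

Finitely many values of $X^{(d)}$ are fixed linear combinations of independent GUE matrices. Hence $\tr R(X^{(d)})$ and $\|R(X^{(d)})\|$ converge almost surely to their values at $d=\infty$. For the trace this is the almost sure form of Voiculescu's theorem \cite{AGZ}, and for the norm it is the theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}.

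Markov's inequality gives $\PP(\|A\|>e\|A\|_{2,d})\le d^{-2}$ for any random $d\times d$ matrix $A$. By the Borel--Cantelli lemma, $\limsup_d\|Z^{(d)}-R(X^{(d)})\|\le e\eta$ almost surely. Let $\eta\to0$. Convergence in $L^p$ follows because every moment of $\|Z^{(d)}\|$ stays bounded.
\end{proof}

\subsection{Polynomial integrands}

Here we compare with independent commutative processes. A comparison of this kind is used by Chandra, Hairer and Peev \cite{CHP} to control non-commutative models. Consider a finite real multilinear form in $n$ paths,
\[
c(x^1,\dots,x^n)=\sum_{t_1,\dots,t_n}c_{t_1\dots t_n}\,x^1_{t_1}\cdots x^n_{t_n}.
\]
Let $b^1,\dots,b^n$ be independent fractional Brownian motions, and set
\[
|c|_*:=\max_{1\le i_1,\dots,i_n\le n}\|c(b^{i_1},\dots,b^{i_n})\|_{L^2}.
\]

\begin{lemma}\label{lem:poly}
For all $1\le d\le\infty$, one has $\|c(X^{(d)},\dots,X^{(d)})\|_{p,d}\le C_{p,n}|c|_*$.
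\end{lemma}

\begin{proof}
View $c$ as a tensor of order $n$ over the Hilbert space defined by $c_H$. For a partial pairing $\pi$ of $\{1,\dots,n\}$, let $c_\pi$ be the corresponding contraction. Choose $i_1,\dots,i_n$ equal within the pairs of $\pi$ and otherwise distinct. Taking the expectation over the paired processes leaves a variable whose $L^2$ norm is the Hilbert norm of $c_\pi$. That norm is therefore at most $|c|_*$.

Let $A=c(X^{(d)},\dots,X^{(d)})$. The genus expansion \cite[Lemma 3.4]{De} reads
\[
\vp_d((AA^*)^m)=\sum_\pi d^{-2\,\mathrm{genus}(\pi)}C_\pi ,
\]
where $\pi$ runs over the pairings of $2mn$ points, and $C_\pi$ is the complete contraction along $\pi$ of $2m$ copies of $c$ or its reversal. Perform first the contractions inside each copy. Then merge the tensors one at a time, contracting all shared indices. The Cauchy--Schwarz inequality at each merger gives $|C_\pi|\le|c|_*^{2m}$. Hence
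\[
\vp_d((AA^*)^m)\le|c|_*^{2m}\,\vp_d(G^{2mn}).
\]
For finite $d$, take $2m\in[q,q+2]$, and use $\|A\|^{2m}\le d\tr(AA^*)^m$ together with Lemma \ref{lem:net}. For $d=\infty$, only genus zero remains and $G$ is semicircular. Letting $m\to\infty$ gives $\|A\|\le2^n|c|_*$.
\end{proof}

\begin{proposition}\label{prop:poly}
Let $P$ be a polynomial in two variables. As $\ep\to0$, $I^{(d,\ep)}_{st}(P)$ converges in every norm $\|\cdot\|_{p,d}$, uniformly in $1\le d\le\infty$. The limit $I^{(d)}_{st}(P)$ is also the limit of the integrals along dyadic piecewise linear interpolations. The sequences $I^{(d)}_{st}(P)$ and, for fixed $\ep$, $I^{(d,\ep)}_{st}(P)$ are approximable.
\end{proposition}

\begin{proof}
It suffices to treat a monomial, which leads to the expression
\[
\int_s^tx^1_u\cdots x^{l-1}_u\,dx^l_u\,x^{l+1}_u\cdots x^n_u .
\]
Along the $N$-th dyadic interpolations, this is a finite multilinear form $c^N$. Along the averaged paths of \eqref{defI}, it is a limit $c^\ep$ of such forms, obtained by discretising the time integrals. This limit holds in $|\cdot|_*$ and in each $\|\cdot\|_{p,d}$, so Lemma \ref{lem:poly} also applies to differences involving $c^\ep$.

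For $H>\frac14$, the iterated integrals of the piecewise linear approximations and of the mollifications of $(b^1,\dots,b^n)$ converge in every $L^r$ to those of the same canonical rough path; see \cite{CQ} and \cite[Chapter 15]{FV}. Our expression is a polynomial in these iterated integrals and in the values of the paths at time $s$. Hence $|c^N-c^\ep|_*\to0$ as $N\to\infty$ and $\ep\to0$. All the assertions now follow from Lemma \ref{lem:poly}.
\end{proof}

For $H>\frac13$, these limits are the integrals of \cite{De} and of \cite[Propositions 2.5, 2.6 and 2.9]{DS1}, in their Stratonovich version when $H=\frac12$.

\subsection{Convergence for H\"older integrands}

For $\beta\in(0,1)$, let $\cac^\beta$ be the space of functions $F$ such that $\|F\|_{C^\beta([-R,R]^2)}$ is finite and grows at most polynomially in $R$.

\begin{theorem}\label{thm:conv}
Let $H\in(\frac14,1)$ and $0\le s\le t\le1$.
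\begin{enumerate}
\item[$(a)$] Let $\beta>\al_H$ and $F\in\cac^\beta$. As $\ep\to0$, $I^{(d,\ep)}_{st}(F)$ converges in every norm $\|\cdot\|_{p,d}$, uniformly in $1\le d<\infty$. The limit $I^{(d)}_{st}(F)$ satisfies \eqref{main}.
\item[$(b)$] Let $\beta>\al_H/2$. The map $P\mapsto I^{(\infty)}_{st}(P)$ has a unique extension to $\cac^\beta$ that is continuous for $|\cdot|_{\beta'}$, for any $\beta'\in(\al_H/2,\beta)$. It satisfies
\[
\|I^{(\infty)}_{st}(F)\|\le C(t-s)^\gamma|F|_\beta .
\]
If $F=f\otimes g\in\cac^\beta$, then $I^{(\infty,\ep)}_{st}(F)\to I^{(\infty)}_{st}(F)$ in norm as $\ep\to0$.
\item[$(c)$] Let $\beta>\al_H$. As $d\to\infty$, the family of all $I^{(d)}_{st}(F)$, indexed by $s,t$ and $F\in\cac^\beta$, converges strongly to the family of the $I^{(\infty)}_{st}(F)$.
\item[$(d)$] Let $\al_H/2<\beta\le\al_H$, and let $\theta>0$ satisfy $\theta(\al_H-\beta)<\al_H/2$; the value $\theta=1$ is always allowed. Then the family of all $I^{(d)}_{st}(F^{[d^{-\theta}]})$, with $F\in\cac^\beta$, converges strongly to the family of the $I^{(\infty)}_{st}(F)$.
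\end{enumerate}
\end{theorem}

Since $I^{(d)}_{0t}(1)=X^{(d)}_t$, the convergence holds jointly with that of the process. For smooth $F$ and finite $d$, $I^{(d)}_{st}(F)$ is the canonical rough integral, by the approximation results quoted above.

\begin{proof}
We first check that each $F\in\cac^\beta$ is a limit of polynomials for $|\cdot|_{\beta'}$ whenever $\beta'<\beta$. Cutting off and mollifying reduces the question to $F\in C_c^\infty$. Truncating the Fourier integral to a square $[-A,A]^2$ approximates such an $F$ in $C^1_b$. Finally, replace the exponentials by their Taylor polynomials of order $n$. The error in $C^1([-R,R]^2)$ is at most $C2^{-n}e^{CR}$, with $C$ depending on $A$ and $F$, and the weight $e^{-R^{3/2}}$ absorbs the factor $e^{CR}$. If $F$ is a product, each step can be performed on the two factors separately.

$(a)$ Choose $\al\in(\al_H,\beta)$. By Theorem \ref{thm:est}, replacing $F$ with a polynomial $P$ changes the integral by at most $C|F-P|_\al$, uniformly in $d$ and $\ep$. Proposition \ref{prop:poly} then gives the uniform convergence, and \eqref{main} passes to the limit.

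$(b)$ Let $\al\in(\al_H,1)$ and let $P$ be a polynomial. By Proposition \ref{prop:poly} and Lemma \ref{lem:approx}, we may let $d\to\infty$ in \eqref{main}. The term $d^{-\al/2}|P|_\al$ disappears, and we get
\[
\|I^{(\infty,\ep)}_{st}(P)\|+\|I^{(\infty)}_{st}(P)\|\le C(t-s)^\gamma|P|_{\al/2},
\]
uniformly in $\ep$. Choosing $\al/2\le\beta'$ gives the extension and its bound. For a product $F$, approximation by products of polynomials shows that
\[
\|I^{(\infty,\ep)}_{st}(F)-I^{(\infty,\ep)}_{st}(P)\|\le C|F-P|_{\al/2}.
\]
The last assertion follows from Proposition \ref{prop:poly}.

$(c)$ By $(a)$ and $(b)$, for $\al\in(\al_H,\beta)$ we have $\sup_{d\le\infty}\|I^{(d)}_{st}(F-P)\|_{p,d}\le C|F-P|_\al$. So $I^{(d)}_{st}(F)$ is approximable, and Lemma \ref{lem:approx} applies.

$(d)$ Choose $\al\in(\al_H,\min(1,2\beta))$ such that $\theta(\al-\beta)<\al/2$, and put $F_d=F^{[d^{-\theta}]}$. Then $|F_d-F|_{\al/2}\to0$ and $d^{-\al/2}|F_d|_\al\le C_Fd^{\theta(\al-\beta)-\al/2}\to0$. By \eqref{main}, for every polynomial $P$,
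\[
\limsup_{d\to\infty}\|I^{(d)}_{st}(F_d-P)\|_{p,d}\le C|F-P|_{\al/2}.
\]
The same bound holds for $\|I^{(\infty)}_{st}(F-P)\|$, and we conclude as in $(c)$.
\end{proof}

\subsection{Borel integrands in the Young case}

When $H>\frac12$, convergence of moments needs no continuity at all. This covers spectral projections of the process. Let $\mathfrak m$ be the sum of Lebesgue measure on $\R^2$ and Lebesgue measure on the diagonal. We write $L^m(\vp_d)$ for the non-commutative Lebesgue spaces.

\begin{proposition}\label{prop:borel}
Let $H>\frac12$ and let $F$ be bounded and Borel. As $\ep\to0$, $I^{(d,\ep)}_{st}(F)$ converges in $L^m(\vp_d)$ for every $m<\infty$, uniformly in $d<\infty$. As $d\to\infty$, the joint $*$-moments of the limits converge to those of elements $I^{(\infty)}_{st}(F)\in\bigcap_{m<\infty}L^m(\vp_\infty)$. These elements are the limits of $I^{(\infty)}_{st}(F_n)$, for any uniformly bounded sequence $F_n\in C_c^\infty$ converging to $F$ $\mathfrak m$-almost everywhere.
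\end{proposition}

\begin{proof}
First let $F\in C_c^\infty$, and take $u=r$ in \eqref{U}. Only its last integral remains. The function $|k'(\tau)|+\tau^{H-3/2}$ is bounded in $L^1(0,1)$, uniformly in $\ep$. The estimate \eqref{Gamma} uses no derivative of $F$. Hence $\|v(U_r)\|_q\le C\|F\|_\infty$.

For the dilation $N$ from the proof of Lemma \ref{lem:mart}, It\^o's formula and the same rearrangement inequality give
\[
\frac{d}{dt}\E\tr N_t^{2m}\le m(2m-1)\,\E\big[v(U_t)^2\tr N_t^{2m-2}\big].
\]
By H\"older's inequality and \eqref{CO},
\begin{equation}\label{Lm}
\|I^{(d,\ep)}_{st}(F)\|_{L^{2m}(\vp_d)}\le C_m\|F\|_\infty .
\end{equation}

Next, let $\la_i$ be the eigenvalues of $Y_t$, and put
\[
n_t(F)^2=\E\Big[\frac1{d^2}\sum_{i,j}|F(\la_i,\la_j)|^2+\frac1d\sum_i\frac{\la_i^2}{\vs_t^2}|F(\la_i,\la_i)|^2\Big].
\]
By \eqref{regress}, $\|\Psi_{rt}\|_{L^2(\vp_d)}\le C\tau^{H-1}n_t(F)$. Bessel's inequality in \eqref{U} then gives
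\[
\Big(\sum_a\|U_r[e_a]\|^2_{L^2(\vp_d)}\Big)^{1/2}\le C\int_r^T\big(|k'|+\tau^{H-3/2}\big)n_t(F)\,dt .
\]
It\^o's isometry and Young's convolution inequality yield
\begin{equation}\label{L2}
\|I^{(d,\ep)}_{st}(F)\|^2_{L^2(\vp_d)}\le C\int_\ep^2n_u(F)^2du .
\end{equation}
The bounds on correlation functions recalled in the proof of Lemma \ref{lem:weg} show that, for $R\ge1$,
\[
n_u(F)^2\le\min\Big(2\|F\|_\infty^2,\ C_{R,u}\int_{[-R,R]^2}|F|^2d\mathfrak m+CR^{-2}\|F\|_\infty^2\Big),
\]
with $C_{R,u}$ independent of $d$ and $\ep$.

Now let $F$ be bounded and Borel. A sequence $F_n$ as in the statement exists because $\mathfrak m$ is a Radon measure. By dominated convergence, \eqref{Lm} and \eqref{L2}, the integrals $I^{(d,\ep)}_{st}(F_n)$ are Cauchy in every $L^m(\vp_d)$, uniformly in $d$ and $\ep$. For fixed $d$ and $\ep$, their limit is $I^{(d,\ep)}_{st}(F)$, since pairs of eigenvalues have laws absolutely continuous with respect to $\mathfrak m$. Applying Theorem \ref{thm:conv} to the $F_n$ and their differences, we can interchange the limit in $n$ with the limits in $\ep$ and $d$.
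\end{proof}

\section{On the optimality of the exponents}\label{sec:sharp}

In this section $H\in(\frac14,\frac12)$. We abbreviate $I^{(d,\ep)}_{01}(f\otimes1)$ to $I^{(d,\ep)}(f)$, and similarly for $I^{(d)}$. The space $C^\beta_b$ consists of the bounded, globally $\beta$-H\"older functions on $\R$.

\begin{theorem}\label{thm:sharp}
Let $H\in(\frac14,\frac12)$.
\begin{enumerate}
\item[$(a)$] There is $f\in C_b^{\al_H}$ such that $\sup_n\|I^{(d,1/n)}(f)\|_{L^2(\vp_d)}=\infty$ for every $2\le d<\infty$.
\item[$(b)$] There is $f\in C_b^{\al_H/2}$ such that $\sup_n\|I^{(\infty,1/n)}(f)\|_{L^2(\vp_\infty)}=\infty$.
\item[$(c)$] If $\al_H/2<\beta<\al_H$ and $\theta(\al_H-\beta)>\al_H/2$, there is $f\in C_b^\beta$ such that $\sup_d\|I^{(d)}(f^{[d^{-\theta}]})\|_{L^2(\vp_d)}=\infty$.
\end{enumerate}
\end{theorem}

For the function in $(a)$, the approximations $I^{(\infty,\ep)}(f)$ do converge in operator norm, by Theorem \ref{thm:conv}$(b)$. All three statements follow from a lower bound that matches Proposition \ref{prop:freq} up to its logarithmic factor.

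\begin{proposition}\label{prop:lower}
There is $c=c(H)>0$ such that, for all $2\le d\le\infty$ and $\xi\ge2$, the function $f_\xi(x)=e^{\imath\xi x}$ satisfies
\[
\|I^{(d)}(f_\xi)\|_{L^2(\vp_d)}\ge c\,(\xi+\xi^2/d)^{\al_H/2}.
\]
\end{proposition}

Until the end of its proof, $f=f_\xi$, $\omega(x)[y]=f(x)y$, and $\Omega$ is the exterior derivative of $\omega$. We equip matrices with the scalar product $\langle A,B\rangle=\tr(A^*B)$. For matrix-valued bilinear maps we use $\langle\Omega,\Omega'\rangle=\sum_{a,a'}\langle\Omega[e_a,e_{a'}],\Omega'[e_a,e_{a'}]\rangle$. Both norms are denoted by $|\cdot|$.

\begin{lemma}\label{lem:curv}
Let $2\le d<\infty$, $s,t\in[\frac12,1]$ and $\eta=\ka|t-s|^{2H}$. Then
\[
c\ka\le\E|\Omega(X_t)|^2\le C\ka,\qquad\E|\Omega(X_t)-\Omega(X_s)|^2\le C\ka(\eta+\eta^2).
\]
\end{lemma}

\begin{proof}
Write $f[\cdot,\cdot]$ and $f[\cdot,\cdot,\cdot]$ for the divided differences of $f$. As in \eqref{Omega},
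\[
\Omega(x)[y,z]_{il}=\sum_jf[\la_i,\la_j](y_{ij}z_{jl}-z_{ij}y_{jl}),
\]
and Wick's formula gives
\[
|\Omega(x)|^2=\frac2{d^2}\sum_{i,j}|f[\la_i,\la_j]|^2-\frac2{d^3}\sum_i|f[\la_i,\la_i]|^2 .
\]
Since $|f[\la_i,\la_j]|\le2\psi_{ij}$, the upper bound follows from Lemma \ref{lem:weg}.

For $d\ge2$, we have $|\Omega(x)|^2\ge d^{-2}\sum_{i,j}|f[\la_i,\la_j]|^2$. Each pair with $|\la_i-\la_j|\le1/\xi$ contributes at least $\xi^2/4$ to the sum, and there are always $d$ diagonal pairs. With probability at least $\frac12$ we have $\tr X_t^2\le2$, so that half of the eigenvalues lie in $[-2,2]$. Dividing this interval into cells of length at most $1/\xi$ then gives at least $cd^2/\xi$ such pairs. This proves the lower bound.

For $u_1\le u_2\le u_3$,
\begin{equation}\label{dd}
|f[u_1,u_2,u_3]|\le4\,\psi(u_1-u_2)\,\psi(u_2-u_3).
\end{equation}
If $u_3-u_1\le1/\xi$, this follows from $|f''|=\xi^2$. Otherwise it follows from the recursive definition of divided differences. The second derivative of $x\mapsto f(x)$ in the directions $y,z$ has entries $\sum_jf[\la_i,\la_j,\la_l](y_{ij}z_{jl}+z_{ij}y_{jl})$. Hence, for fixed $x$,
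\[
\E|\nabla_G\Omega(x)|^2\le\frac C{d^3}\sum_{i,j,l}|f[\la_i,\la_j,\la_l]|^2\le\frac Cd\sum_jS_j(x)^2 .
\]
The radial derivative $\nabla_x\Omega(x)$ is obtained from $\Omega(x)$ by replacing $f[\la_i,\la_j]$ with $\la_if[\la_i,\la_i,\la_j]+\la_jf[\la_i,\la_j,\la_j]$. By \eqref{dd},
\[
|\nabla_x\Omega(x)|^2\le C\xi^2\|x\|^2\,\frac1d\sum_jS_j(x).
\]

For $u\in[0,1]$, the matrix $x_u=(1-u)X_s+uX_t$ has the law of $\vs G$ with $\vs\in[\frac12,1]$. Gaussian regression gives $X_t-X_s=\rho x_u+\rho'G'$, with $G'$ independent of $x_u$, $|\rho'|\le|t-s|^H$ and $|\rho|\le C|t-s|^{2H}$. Lemma \ref{lem:weg} and $\xi\le\ka$ now give
\[
\E\Big|\frac{d}{du}\Omega(x_u)\Big|^2\le C\big(\ka^2|t-s|^{2H}+\ka^3|t-s|^{4H}\big).
\]
Integrating in $u$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By Theorem \ref{thm:conv}$(c)$, it suffices to treat finite $d$. We test the integral against a variable that detects small loops of the path.

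Fix real functions $h,\tilde h\in C_c^\infty((0,1))$ with $\int(h\tilde h'-\tilde hh')=1$. For an integer $n$, let $\Delta=1/(2n)$, and for $0\le i<n$ put
\[
t_i=\tfrac12+i\Delta,\qquad h_i(t)=\Delta^Hh\Big(\frac{t-t_i}\Delta\Big),\qquad\tilde h_i(t)=\Delta^H\tilde h\Big(\frac{t-t_i}\Delta\Big).
\]
Extend the $b^a$ to two-sided fractional Brownian motions. By the harmonizable representation, smooth compactly supported functions vanishing at $0$ belong to the Cameron--Martin space, with scalar product $(g_1,g_2)=c\int|u|^{1+2H}\hat g_1(u)\overline{\hat g_2(u)}\,du$. So there are Gaussian variables $z^a_i,\tilde z^a_i$ in the first chaos of $b^a$ such that
\[
\E[z^a_ib^a_t]=h_i(t),\qquad\E[\tilde z^a_ib^a_t]=\tilde h_i(t).
\]
They are independent of the family $(X_{t_j})_j$, because $h_i$ and $\tilde h_i$ vanish at every $t_j$.

By scaling, $(h_i,h_j)$, $(h_i,\tilde h_j)$ and $(\tilde h_i,\tilde h_j)$ depend only on $i-j$, and not on $n$. They are Fourier coefficients of bounded periodic functions, hence square summable in $i-j$. Define
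\[
\Xi=\sum_i\sum_{a\ne a'}z^a_i\,\tilde z^{a'}_i\,\Omega(X_{t_i})[e_a,e_{a'}].
\]
Wick's formula, the antisymmetry of $\Omega$ and Lemma \ref{lem:curv} give
\[
\E|\Xi|^2=\sum_{i,j}\big\{(h_i,h_j)(\tilde h_i,\tilde h_j)-(h_i,\tilde h_j)(\tilde h_i,h_j)\big\}\,\E\langle\Omega(X_{t_i}),\Omega(X_{t_j})\rangle\le Cn\ka .
\]

To compute $\E\langle\Xi,I^{(d,\ep)}(f)\rangle$, integrate by parts in $z^a_i$ and $\tilde z^{a'}_i$. The derivatives fall only on the integral. For a $C^1$ path $x$, the second derivative of $\int_0^1\omega(x_t)[\dot x_t]dt$ in the directions $h_ie_a$ and $\tilde h_ie_{a'}$ is
\[
\int_0^1\Big\{h_i\tilde h_i\,\nabla_{e_a}\nabla_{e_{a'}}\omega(x_t)[\dot x_t]+h_i\tilde h_i'\,\nabla_{e_a}\omega(x_t)[e_{a'}]+\tilde h_ih_i'\,\nabla_{e_{a'}}\omega(x_t)[e_a]\Big\}dt .
\]
Only its antisymmetric part in $(a,a')$ contributes. That part does not involve $\dot x$, and it equals
\[
\frac12\int_0^1(h_i\tilde h_i'-\tilde h_ih_i')\,\Omega(x_t)[e_a,e_{a'}]\,dt .
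\]
Apply this to $x=X^{(d,\ep)}$, with $h_i,\tilde h_i$ averaged as in \eqref{defI}, and let $\ep\to0$. We get
\[
\E\langle\Xi,I^{(d)}(f)\rangle=\frac12\sum_i\int_{t_i}^{t_i+\Delta}(h_i\tilde h_i'-\tilde h_ih_i')(t)\;\E\langle\Omega(X_{t_i}),\Omega(X_t)\rangle\,dt .
\]
The function $h_i\tilde h_i'-\tilde h_ih_i'$ has integral $\Delta^{2H}$, and its $L^1$ norm is at most $C\Delta^{2H}$. By Lemma \ref{lem:curv}, with $\eta=\ka\Delta^{2H}$,
\[
\operatorname{Re}\E\langle\Xi,I^{(d)}(f)\rangle\ge n\Delta^{2H}\ka\big(c-C\sqrt{\eta+\eta^2}\big).
\]
Choose the smallest $n$ for which the last bracket is at least $c/2$. Then $n$ is comparable to $\ka^{1/(2H)}$, and the Cauchy--Schwarz inequality gives
\[
\E|I^{(d)}(f)|^2\ge c\,n\Delta^{4H}\ka\ge c\,\ka^{\frac1{2H}-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For $\beta\in(0,1)$, the lacunary sums $\sum_{j=1}^m\pm2^{-j\beta}f_{2^j}$ are bounded in $C^\beta_b$, uniformly in $m$ and in the signs. Averaged over independent signs, the squared $L^2(\vp_d)$ norm of their integral is
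\[
\sum_{j=1}^m2^{-2j\beta}\|I^{(d)}(f_{2^j})\|_{L^2(\vp_d)}^2 .
\]
By Proposition \ref{prop:lower}, this is at least $c\,m\,d^{-\al_H}$ when $\beta=\al_H$ and $2\le d<\infty$. It is at least $c\,m$ when $\beta=\al_H/2$ and $d=\infty$.

Each operator $I^{(d,1/n)}:C^\beta_b\to L^2(\vp_d)$ is bounded, and these operators converge to $I^{(d)}$ on trigonometric polynomials. In both cases, therefore, they are not uniformly bounded in $n$. By the Banach--Steinhaus theorem, the functions $f$ with $\sup_n\|I^{(d,1/n)}(f)\|_{L^2(\vp_d)}=\infty$ form a residual set. This proves $(b)$, and $(a)$ follows by intersecting these sets over $d$.

For $(c)$, choose $\xi_0>0$ with $|\hat\chi(\xi_0)|\ge\frac12$, and take $\xi=\xi_0d^\theta$. The function $\xi^{-\beta}f_\xi$ is bounded in $C^\beta_b$, and mollification at scale $d^{-\theta}$ multiplies it by $\hat\chi(\xi_0)$. By Proposition \ref{prop:lower}, for large $d$ the bounded operator $f\mapsto I^{(d)}(f^{[d^{-\theta}]})$ has norm at least $c\,d^{\theta(\al_H-\beta)-\al_H/2}$. This tends to infinity, and the Banach--Steinhaus theorem applies again.
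\end{proof}

\begin{thebibliography}{99}

\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin: \emph{Matrix regularizing effects of Gaussian perturbations}. Commun. Contemp. Math. 19 (2017). arXiv:1509.01799.

\bibitem{ALO} Z. Allen-Zhu, Z. Liao and L. Orecchia: \emph{Spectral sparsification and regret minimization beyond matrix multiplicative updates}. Proceedings of STOC 2015.

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni: \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava: \emph{Twice-Ramanujan sparsifiers}. SIAM J. Comput. 41 (2012).

\bibitem{Bu} D. L. Burkholder: \emph{Distribution function inequalities for martingales}. Ann. Probab. 1 (1973).

\bibitem{CHP} A. Chandra, M. Hairer and M. Peev: \emph{Noncommutative regularity structures}. arXiv:2509.07948.

\bibitem{CQ} L. Coutin and Z. Qian: \emph{Stochastic analysis, rough path analysis and fractional Brownian motions}. Probab. Theory Related Fields 122 (2002).

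\bibitem{De} A. Deya: \emph{Integration with respect to the Hermitian fractional Brownian motion}. arXiv:1804.04917.

\bibitem{DS1} A. Deya and R. Schott: \emph{Integration with respect to the non-commutative fractional Brownian motion}. arXiv:1803.04834.

\bibitem{DS2} A. Deya and R. Schott: \emph{Skorohod and rough integration with respect to the non-commutative fractional Brownian motion}. arXiv:1909.06270.

\bibitem{FV} P. K. Friz and N. B. Victoir: \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen: \emph{A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group}. Ann. of Math. 162 (2005).

\bibitem{MP} T. Matsuda and N. Perkowski: \emph{An extension of the stochastic sewing lemma and applications to fractional stochastic calculus}. arXiv:2206.01686.

\bibitem{NT} I. Nourdin and M. S. Taqqu: \emph{Central and non-central limit theorems in a free probability setting}. J. Theoret. Probab. 27 (2014).

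\bibitem{Nu} D. Nualart: \emph{The Malliavin Calculus and Related Topics}, second edition. Springer, 2006.

\bibitem{Tr} J. A. Tropp: \emph{Freedman's inequality for matrix martingales}. Electron. Commun. Probab. 16 (2011).

\bibitem{WY} J. Wei and Z. Yin: \emph{Matrix approximation of free stochastic differential equations}. arXiv:2612.18397.

\end{thebibliography}

\end{document}
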